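# When Can Noise Forwarding Be Dispensed With in the Relay-Eavesdropper Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise forwarding (NF) requires private randomness at the relay. For finite memoryless channels we determine what this randomness is worth in the worst case. Fix the relay's front end, that is, its receiver and the signal it exposes to the eavesdropper. Over all channels with this front end, the worst-case loss of secrecy capacity from limiting the relay to $\rho$ random bits per use is exactly $[\Delta-\rho]^+$. The single-letter quantity $\Delta$ is the largest excess of what the relay leaks over the hidden entropy of its receiver noise. Thus NF is dispensable on all these channels if and only if $\Delta\le0$. If $\Delta<0$, the deterministic replacement is, after a warm-up, statistically indistinguishable from the randomized relay to every adaptive environment outside the front end. We also find the secrecy capacity, for every $\rho$, when the destination hears the source losslessly, and when the relay does so, its noise is independent, and the eavesdropper is degraded. For $\rho=0$ we find it for three classes of semideterministic channels.

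## I. Introduction

Lai and El Gamal [2] showed that a trusted relay can create secrecy even if it is too weak to decode. It sends random codewords that hurt the eavesdropper (Eve) more than the destination (Bob). This scheme and its refinement in [3] consume private randomness. Iyer [1] proposed to do without it, by letting the Wyner-Ziv bin index of a compress-forward relay confuse Eve. He left the comparison with NF open.

A deterministic relay is a special randomized one, so its secrecy capacity cannot be larger. The question is when the two capacities are equal, and how much is lost otherwise. Comparing particular achievable rates cannot settle this, because neither capacity is known in general.

We compare the capacities directly. *The main idea is that the relay spends only the part of its randomness that Eve learns. By binning its old random bits together with its received block, it recovers the rest and adds the noise that Eve has not seen.* This works for every relaying strategy, including those that forward the same noise to Bob. A matching converse gives the exact worst-case loss. The same entropy balance yields several single-letter capacities, and shows that the inner bound of [1] needs a further constraint (Remark 3).

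In related work, Aggarwal et al. [4] studied orthogonal channels and gave examples in which the relay must randomize. Limited randomness at a wiretap encoder was treated in [5], [6], and at the intermediate nodes of erasure line networks in [7]. Reference [5] also discusses a rate-limited Gaussian jammer. Helal, Bloch and Nosratinia [8] recycled randomness in a scheme for cribbing encoders. Apart from time sharing, the rate in our Case 2 with $\rho=\infty$ is achievable by [8, Proposition 3], and the rate in Case 3(a) by [4, Theorem 2]. In those two instances our contribution is the converse.

Three ideas come from other fields. Recycling bits by hashing is due to Impagliazzo and Zuckerman [9]. Treating hidden entropy as a stock comes from repeated games [10], [11]. Our warm-up uses a standard Fourier argument for extraction from independent symbols, as in [12].

## II. Model: Relay-Eavesdropper Channel with Limited Relay Randomness

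All alphabets are finite, logarithms are binary, and "distance" means total variation. We write $[x]^+=\max\{x,0\}$.

The memoryless channel is $W(y_2,y_3,z|x_1,x_2)$. Alice sends $X_1$, the relay sends $X_2$ and receives $Y_2$, Bob receives $Y_3$, and Eve receives $Z$. Alice may randomize freely. An *$(n,k)$ strategy* for the relay is a list of maps
$$X_{2i}=f_i(K,Y_2^{i-1}),\qquad i=1,\dots,n,$$
where the seed $K$ is uniform on $\{0,1\}^k$ and independent of Alice's variables.

Let $C(\rho)$ be the supremum of the rates of a uniform message $M$ that are achievable with $k\le n\rho$, vanishing error probability and $I(M;Z^n)\to0$. Then $C(0)$ is the secrecy capacity with a deterministic relay, and $C(\infty)$ is the usual one.

A *scheme* is an $(n,k)$ strategy together with a law of $(V,X_1^n)$, where $V$ is a finite auxiliary variable held by Alice. Its *gain* and *deficit* are
$$G=I(V;Y_3^n)-I(V;Z^n),\qquad D=I(K;Z^n|V)-H(Y_2^n|V,K,Z^n).$$

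A *front end* is a memoryless channel $F(y,t|x,s)$. A node sends $x$ and receives $y$. The outside world supplies $s$ and can observe $t$. Define
$$\Delta(F)=\max_{s,\;p(x)}\big[I(X;T|S=s)-H(Y|X,T,S=s)\big].$$
We say that $W$ is *built on* $F$ if $(X_2,Y_2)=(X,Y)$ and:

- $S$ is the output of a channel with input $X_1$;
- $Z$ is the output of a channel with input $(X_1,S,T)$;
- $Y_3$ is the output of a channel whose input may include all the other variables.

Every $W$ is built on its own marginal, with $S=X_1$ and $T=Z$. For this front end $\Delta$ equals
$$\Delta(W)=\max_{p(x_1,x_2)}\big[I(X_2;Z|X_1)-H(Y_2|X_1,X_2,Z)\big].$$

## III. Main Results

**Theorem 1 (the worth of NF).** For every front end $F$ and every $\rho\ge0$,
$$\sup_{W\text{ built on }F}\big[C(\infty)-C(\rho)\big]=[\Delta(F)-\rho]^+. \tag{1}$$
In particular, $C(0)=C(\infty)$ for every channel with $\Delta(W)\le0$. Moreover, if $\eta=\max_{p(x_1),x_2}H(Y_2|Z,X_2=x_2)$ is positive, then
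$$C(0)\ge\frac{\eta}{\eta+[\Delta(W)]^+}\,C(\infty). \tag{2}$$

**Remark 1.** If $F=F(y|s)F(t|x)$, the condition $\Delta\le0$ says that the noise entropy $\min_sH(Y|S=s)$ is at least the capacity of the channel $X\to T$. If $T=X$, it is the Kraft inequality $\sum_x2^{-H(Y|X=x,S=s)}\le1$ for all $s$. By (2), NF can be necessary for a *positive* secrecy rate only if $Y_2$ is a function of $(X_2,Z)$.

The upper bound in (1) comes from an exact formula in which the seed length no longer appears.

**Theorem 2 (entropy balance).** For every $W$ and $\rho$,
$$C(\rho)=\sup\ \frac1n\big(G-[D-n\rho]^+\big),$$
where the supremum is over all schemes, with no restriction on $k$.

The next result is not tied to the four-node model. An *environment* chooses each $S_i$ from its own randomness and $T^{i-1}$. Before each block of length $n$, it also chooses the $(n,k)$ strategy that the node must run. It knows the node's program and has unlimited computing power. Its *view* consists of its randomness and the sequence of $T$'s. The *ideal node* sends a fixed letter during a warm-up, and then uses a fresh uniform seed in each block.

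**Theorem 3 (arbitrary environments).** Let $\Delta(F)<0$. There are $c,c'>0$, depending only on $F$, such that for all $n,k$ there is a node with no randomness that has the following properties.

1. It has a warm-up of length at most $c'(n+k)$, and differs from the ideal node only in computing its seeds from its past.
2. For every environment and every $B\ge1$, the joint law of the view through block $B$ and the node's seed, inputs and outputs in block $B$ is within distance $3B\,2^{-cn}$ of its ideal law.

**Remark 2.** Every randomized strategy of length $n$ is within distance $2^{-n}$ of one with $k=n\lceil\log|\mathcal X|\rceil+n$. To see this, drive it by one uniform number through successive interval splitting, and round that number to $k$ bits. For each $y^n$, this changes the probability of each of the $|\mathcal X|^n$ input sequences by at most $2^{-k}$.

Theorem 3 therefore applies to any code for a finite memoryless network that meets the node only through $F$. Running the code $B$ times preserves reliability and strong secrecy against all parties other than the node. The relative rate loss is $O(1/B)$.

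We turn to single-letter results. Let $\mathcal P(\rho)$ be the set of laws $p(u)p(x_1|u)p(x_2|u)$, each with a function $Q$ of $U$, that satisfy
$$I(X_2;Z|X_1,U)\le\rho+H(Y_2|X_1,X_2,Z). \tag{3}$$
Define
$$\begin{aligned}
R_a&=I(X_1,X_2,Y_2;Y_3|Z,Q),\\
R_b&=I(X_1;Y_2,Y_3,Z|X_2,Q)-I(U,X_1;Z|Q),\\
R_c&=H(X_1|U)-I(U,X_1;Z|Q),\\
\Phi&=\min\{I(X_1,X_2;Y_3,Z|Q),\ I(X_1;Y_2,Y_3,Z|X_2,Q)\}.
\end{aligned}$$

**Theorem 4 (capacities).** For every $W$ and $0\le\rho\le\infty$,
$$C(\rho)\le\max_{\mathcal P(\rho)}\min\{R_a,R_b,R_c\}. \tag{4}$$
It suffices to take $|\mathcal Q|\le5$ and $|\mathcal U|\le5(|\mathcal X_1||\mathcal X_2|+2)$. Equality holds in the following cases.

**Case 1:** $X_1$ is a function of $Y_3$. The channel to the relay and Eve is arbitrary. Then
$$C(\rho)=\max_{\mathcal P(\rho)}H(X_1|Z,U).$$

**Case 2:** $X_1$ is a function of $(X_2,Y_2)$, and $W=W(y_2|x_1,x_2)W(y_3|x_1,x_2)W(z|y_3)$. Then
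$$C(\rho)=\max_{\mathcal P(\rho)}\min\{I(X_1,X_2;Y_3|Z,Q),\ R_c\}.$$

**Case 3:** $\rho=0$, $Y_2$ is a function of $(X_1,X_2)$, and at least one of the following holds:

- (a) $(X_1,X_2)-Y_3-Z$ is a Markov chain;
- (b) $Y_3$ is a function of $(X_1,X_2)$;
- (c) $Z$ is a function of $(X_1,X_2)$.

Then
$$C(0)=\max_{p(q,x_1,x_2)}\big[\Phi-I(X_1,X_2;Z|Q)\big].$$

**Remark 3.** Let $X_1$ be a bit and $X_2=(X_2',X_2'')$ a pair of bits. Take
$$Y_3=(X_1,X_2),\qquad Z=X_1\oplus X_2',\qquad Y_2=X_1\oplus\xi,$$
where $\xi$ is an independent noise bit of entropy $h\in(0,1)$. Here (3) reads $H(X_2'|U)\le\rho+h$. Also $H(X_1|Z,U)\le H(X_2'|U)$, with equality when $X_1$ is uniform given $U$. Case 1 gives
$$C(\rho)=\min\{1,\rho+h\}.$$
So a noisier deterministic relay is more useful here.

With uniform inputs and $\hat Y_2=Y_2$, this channel falls under Case 1(a)(i) of [1, Theorem 1], which asserts rate $1$. That assertion therefore fails for a relay without randomness. The calculation in [1] gives the compression sequence a conditional entropy of $\hat R-I(\hat Y_2;X_1,Z|X_2)$ per symbol. For a deterministic relay that entropy cannot exceed $H(Y_2|X_1,X_2,Z)$.

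Finally, [1] proposes the relay broadcast channel with mutual secrecy as the next problem. We settle its deterministic version.

**Theorem 5 (mutual secrecy).** Let $Y_2,Y_3,Z$ be functions of $(X_1,X_2)$, and let the relay be deterministic and trusted. Alice sends independent messages of rates $R_Y,R_Z$ to the two receivers, each weakly secret from the other. The capacity region is the closure of the set of nonnegative pairs that satisfy
$$R_Y\le\Phi-H(Z|Q),\qquad R_Z\le\Phi-H(Y_3|Q)$$
for some $p(q,x_1,x_2)$.

## IV. Achievability Scheme

We first reduce code design to the design of schemes.

**Lemma 1.** $C(\rho)=\sup\{G/n:k\le n\rho\}$. Moreover, every scheme satisfies $nC(\rho)\ge G-[k-n\rho]^+$.

*Proof.* Restarting a strategy every $n$ uses creates a memoryless wiretap channel $X_1^n\to(Y_3^n,Z^n)$. By the wiretap theorem [13, Ch. 17], every rate below $I(V;Y_3^n)-I(V;Z^n)$ is achievable on it with strong secrecy. The reverse inequality is Fano's inequality with $V=M$.

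For the second claim, let $K''$ consist of $j$ bits of $K$. Since $K''$ is independent of $V$,
$$I(V;Y_3^n|K'')\ge I(V;Y_3^n),\qquad I(V;Z^n|K'')\le I(V;Z^n)+j.$$
Fixing the best value of $K''$ thus loses at most $j$ in gain. Take $j=[k-\lfloor n\rho\rfloor]^+$. Applying this to many independent repetitions of the scheme removes the rounding. ∎

The proof shows that weak secrecy gives the same capacities. By continuity of $G$ at fixed $n$, arbitrary stochastic relay maps give the same $C(\infty)$.

We now describe the recycling node on a general front end. It is allowed $r\ge0$ fresh random bits $K_b'$ in block $b$.

*Bin Assignment:* Put $\ell=k+r+n\lceil\log|\mathcal Y|\rceil$. Regard a seed, $r$ further bits and a received block as one element $w\in GF(2^\ell)$. For $A\in GF(2^\ell)$, let $h_A(w)$ be the first $k$ bits of $Aw$. For uniform $A$, distinct elements collide with probability $2^{-k}$.

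*Relay Encoding:* The node starts with $(A,K_1)$. In block $b$ it runs the required strategy with seed $K_b$ and receives $\mathbf Y_b$. It then sets
$$K_{b+1}=h_A(K_b,K_b',\mathbf Y_b).$$
The same $A$ is used throughout.

Let $O_b$ be the view after block $b$. The initial view $O_0$ includes all the environment's randomness. In the ideal system, $A$ and $K_{b+1}$ are uniform, and $A$, $K_{b+1}$, $O_b$ are independent.

Fix probability vectors $q(\cdot|s)$ that are positive on every $t$ possible under $s$. Summing over block $b$, put
$$\Lambda_b=\sum_i\log\frac{F(Y_i,T_i|X_i,S_i)}{q(T_i|S_i)}.$$

**Lemma 2.** Let $\gamma>0$. Suppose that $(A,K_1,O_0)$ is within $\epsilon_0$ of ideal, and that $\Pr[\Lambda_b>r-2\gamma]\le\delta$ for every $b$ in the ideal system. Then $(A,K_{b+1},O_b)$ is within
$$\epsilon_0+b\,(\delta+2\cdot2^{-\gamma/2})$$
of ideal.

*Proof.* We use induction on $b$. Replace the law of $(A,K_b,O_{b-1})$ by the ideal law. This costs at most the distance accumulated so far, since the same operations are then applied to both laws. Block $b$ now has its ideal law and is independent of $A$.

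Condition on $O_{b-1}$. The strategy is then fixed, and $s_i$ is a function of $t^{i-1}$. Hence $q(\mathbf t)=\prod_iq(t_i|s_i)$ is a probability distribution. For $w=(K_b,K_b',\mathbf Y_b)$ we have
$$P(w,\mathbf t)=2^{-k-r}\prod_iF(y_i,t_i|x_i,s_i)=2^{-k-r+\Lambda_b}q(\mathbf t).$$
Call $(w,\mathbf t)$ bad if $\Lambda_b>r-2\gamma$ or $P(\mathbf t)<2^{-\gamma}q(\mathbf t)$. Averaged over $O_{b-1}$, the bad pairs have probability at most $\delta+2^{-\gamma}$, and they contribute at most this much distance.

For fixed $\mathbf t$, let $\mu$ be the restriction of $P(\cdot|\mathbf t)$ to the good $w$, and let $|\mu|\le1$ be its mass. Then $\mu(w)\le2^{-k-\gamma}$. The collision property gives
$$\mathbb E_A\sum_\kappa\big(\mu(h_A^{-1}(\kappa))-2^{-k}|\mu|\big)^2\le\sum_w\mu(w)^2\le2^{-k-\gamma}.$$
By Cauchy-Schwarz, the corresponding mean $\ell_1$ distance is at most $2^{-\gamma/2}$. Adding the two contributions completes the induction. ∎

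## V. Equivocation Calculations

### A. Proof of Theorem 2

Every scheme has $D\le k$. Lemma 1 therefore shows that $C(\rho)$ is at most the stated supremum.

For the other direction, fix a scheme. Regard one run of it as one use of a front end with
$$x=K,\qquad s=V,\qquad y=Y_2^n,\qquad t=Z^n.$$
A block consists of $m$ runs and uses a seed of $mk$ bits, one piece per run. Alice draws the $V$'s independently over $B$ blocks. Take $q(z^n|v)=P(z^n|v)$.

In the ideal system, $\Lambda_b$ is a sum of $m$ i.i.d. bounded terms with mean
$$H(Z^n|V)-H(Y_2^n,Z^n|V,K)=D.$$
For $\theta>0$, choose $r=\lceil m([D]^++3\theta)\rceil$ and $\gamma=m\theta$. Then $\delta\to0$ as $m\to\infty$. Draw $A$, $K_1$ and the $K_b'$ from private randomness. Together they use at most $c_0m+Br$ bits, where $c_0$ does not depend on $m$ or $B$.

Fix $B$ and let $m\to\infty$. By Lemma 2, the joint law of all the $V$'s and all of Eve's blocks is within $o(1)$ of the ideal product law. Laws at distance $\epsilon$ on a set $\mathcal A$ have entropies that differ by at most $\epsilon\log|\mathcal A|+1$. Hence
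$$I(\mathbf V^{[B]};\mathbf Z^{[B]})\le Bm\,I(V;Z^n)+o(m).$$

The pair $(\mathbf V_b,K_b)$ is also within $o(1)$ of ideal. Bob's block $b$ is generated from this pair by the same channel in both systems. Since the $\mathbf V_b$ are independent,
$$I(\mathbf V^{[B]};\mathbf Y_3^{[B]})\ge\sum_bI(\mathbf V_b;\mathbf Y_{3,b})\ge Bm\,I(V;Y_3^n)-o(m).$$
Apply Lemma 1 to the whole scheme, which has length $Bmn$:
$$Bmn\,C(\rho)\ge BmG-o(m)-[c_0m+Br-Bmn\rho]^+.$$
Let $m\to\infty$, then $B\to\infty$, then $\theta\to0$. ∎

### B. The upper bound in (1), and inequality (2)

The seed is independent of $(V,X_1^n)$, and $V-X_1^n-(K,Y_2^n,Z^n)$ is a Markov chain. Thus
$$\begin{aligned}
D&\le I(K;Z^n|X_1^n)-H(Y_2^n|X_1^n,K,Z^n)\\
&=H(Z^n|X_1^n)-\sum_iH(Y_{2i},Z_i|X_{1i},X_{2i})\ \le\ n\Delta(W).
\end{aligned}$$
Theorem 2 now gives $C(\rho)\ge C(\infty)-[\Delta(W)-\rho]^+$.

If $W$ is built on $F$, then
$$I(X_2;Z|X_1)\le I(X_2;T|X_1,S),\qquad H(Y_2|X_1,X_2,Z)\ge H(Y_2|X_1,X_2,S,T).$$
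Conditioning on $(X_1,S)$ gives $\Delta(W)\le\Delta(F)$.

For (2), repeat a scheme $j$ times and append $\lceil jn[\Delta(W)]^+/\eta\rceil$ uses. In these, the relay sends the letter that attains $\eta$. Alice sends i.i.d. letters with the law that attains $\eta$, independently of everything else. Each added use leaves the gain unchanged and lowers the deficit by $\eta$. The deficit is then at most $0$. Apply Theorem 2 and let $j\to\infty$. ∎

### C. Proof of Theorem 3

For each $s$, let $p_s$ maximize $\phi_s(p)=H(T|S=s)-H(Y,T|X,S=s)$. Let $q(\cdot|s)$ be the resulting law of $T$, and put
$$d(x,s)=\sum_{y,t}F(y,t|x,s)\log\frac{F(y,t|x,s)}{q(t|s)}.$$
The derivative of $\phi_s$ at $p_s$ toward the point mass at $x$ is $d(x,s)-\phi_s(p_s)$. It cannot be positive, and its $p_s$-average is zero. Therefore, for every front end,
$$d(x,s)\le\phi_s(p_s)\le\Delta(F),\qquad d(x,s)=\phi_s(p_s)\ \text{ if }p_s(x)>0. \tag{5}$$
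In particular $d$ is finite, so $q(\cdot|s)$ is positive on every possible output.

Write $\Delta=\Delta(F)<0$, and take $r=0$ and $\gamma=n|\Delta|/4$. The terms of $\Lambda_b$ are bounded by a constant depending only on $F$. By (5), their conditional means given the past are at most $\Delta$, whatever the strategy and the environment. Azuma's inequality gives $\delta\le2^{-cn}$. We may take $c\le\min\{1,|\Delta|/8\}$, so each block adds at most $3\cdot2^{-cn}$ in Lemma 2.

It remains to obtain $(A,K_1)$ without randomness. Embed $\mathcal Y$ in a prime field $\mathbb F_p$, and send a fixed letter $x_0$ for $m$ uses. Given the view, the $Y_i$ are independent, with laws $F(\cdot|T_i,x_0,S_i)$. Put
$$\beta=\max_{s,\ a\ne0}\ \sum_tF(t|x_0,s)\Big|\sum_yF(y|t,x_0,s)\,e^{2\pi\mathrm i ay/p}\Big|.$$
Since $H(Y|T,X=x_0,S=s)\ge|\Delta|>0$ for every $s$, we have $\beta<1$.

Let $m'=\ell+k+n$ and $\Gamma\in\mathbb F_p^{m'\times m}$. Apply Fourier inversion given the view, and then average over $T_m,\dots,T_1$ in that order. The distance of $\Gamma Y^m$ from being uniform and independent of the view is at most
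$$\sum_{\mathbf a\ne0}\beta^{\mathrm{wt}(\mathbf a\Gamma)},$$
where wt is Hamming weight. This bound does not depend on the environment. Its mean over uniform $\Gamma$ is at most
$$p^{m'}\Big(\frac{1+(p-1)\beta}{p}\Big)^m,$$
which is below $2^{-n}$ for some $m\le c'(n+k)$. Fix a $\Gamma$ that does at least as well as the mean.

Read $\Gamma Y^m$ as an integer and reduce it modulo $2^{\ell+k}$ to obtain $(A,K_1)$. This adds distance at most $2^{\ell+k}/p^{m'}\le2^{-n}$, so $\epsilon_0\le2\cdot2^{-n}$.

By Lemma 2, $(K_B,O_{B-1})$ is within $3B\,2^{-cn}$ of ideal. The variables in the theorem are generated from this pair in the same way in both systems. ∎

## VI. Converses

### A. The lower bound in (1)

We may assume $\Delta=\Delta(F)>\rho$. Let $s$ attain $\Delta$, let $\mathcal X^*$ be the support of $p_s$, and write $q=q(\cdot|s)$.

For large $L$, partition $\mathbb Z_L$ into cells $\mathcal I_t$, one for each $t$ with $q(t)>0$, so that $\big||\mathcal I_t|-Lq(t)\big|\le1$. Then
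$$\big|\log|\mathcal I_t|-\log(Lq(t))\big|\le\epsilon_L,\qquad \epsilon_L\to0.$$
Let $X_1\in\mathbb Z_L$ and $S\equiv s$. The channel draws $J$ uniformly from $\mathcal I_T$ and outputs
$$Z=X_1+J,\qquad Y_3=\begin{cases}X_1,&X_2\in\mathcal X^*,\\ \text{erasure},&\text{otherwise.}\end{cases}$$
This channel is built on $F$. Uniform $V=X_1$ and $X_2\sim p_s$ give
$$C(\infty)\ge H(J)\ge\log L-\epsilon_L.$$

Now take any scheme with $k\le n\rho$, and let $\alpha=\frac1n\sum_i\Pr[X_{2i}\notin\mathcal X^*]$. Since $S$ is constant, $X_2^n$ is independent of $X_1^n$. Hence
$$G\le I(X_1^n;Y_3^n|X_2^n)\le n(1-\alpha)\log L. \tag{6}$$
Also $G\le I(V;Y_3^n|Z^n)\le H(X_1^n|Z^n)\le H(J^n)$, and
$$H(J^n)=H(T^n)+\sum_i\mathbb E\log|\mathcal I_{T_i}|,$$
$$H(T^n)\le H(K,Y_2^n,T^n)=k+\sum_iH(Y_{2i},T_i|X_{2i}).$$
It follows that
$$G\le n(\rho+\log L+\epsilon_L)-\sum_i\mathbb E\,d(X_{2i},s).$$
By (5), $d=\Delta$ on $\mathcal X^*$. Everywhere $d\ge-\log|\mathcal Y|$, because $d$ is a divergence minus a conditional entropy of $Y$. Thus
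$$G/n\le\log L-(\Delta-\rho)+\alpha(\Delta+\log|\mathcal Y|)+\epsilon_L. \tag{7}$$
Use (6) if $\alpha\ge\Delta/\log L$, and (7) otherwise. Lemma 1 gives $C(\rho)\le\log L-(\Delta-\rho)+o(1)$ as $L\to\infty$. This completes the proof of Theorem 1. ∎

### B. The outer bound (4)

Take a scheme with $k\le n\rho$. Put $Q_i=Z^{i-1}$ and $U_i=(X_1^{i-1},Z^{i-1})$.

Alice has no feedback. Given $X_1^{i-1}$, her remaining inputs are therefore independent of $(K,Y_2^{i-1},Z^{i-1})$. Consequently $X_{1i}-U_i-X_{2i}$ is a Markov chain, and
$$H(X_1^n)=\sum_iH(X_{1i}|U_i),\qquad H(Z^n|X_1^n)=\sum_iH(Z_i|X_{1i},U_i).$$
Choose a uniform time index and include it in both $Q$ and $U$. Then
$$I(X_1^n;Z^n)=nI(U,X_1;Z|Q). \tag{8}$$
Constraint (3) follows from
$$nH(Z|X_1,U)\le H(K,Y_2^n,Z^n|X_1^n)\le n\rho+nH(Y_2,Z|X_1,X_2).$$

Next,
$$G\le I(X_1^n;Y_3^n|Z^n)=I(X_1^n;Y_3^n,Z^n)-I(X_1^n;Z^n). \tag{9}$$
Given $(X_1^n,X_2^n,Y_2^n,Z^n)$, Bob's symbols are independent with laws $W(\cdot|x_{1i},x_{2i},y_{2i},z_i)$. The middle expression in (9) is therefore at most
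$$\sum_i\big[H(Y_{3i}|Z_i,Q_i)-H(Y_{3i}|X_{1i},X_{2i},Y_{2i},Z_i)\big]=nR_a.$$
Since $X_{2i}$ is a function of $(K,Y_2^{i-1})$, the chain rule gives
$$I(X_1^n;Y_3^n,Z^n)\le I(X_1^n;Y_2^n,Y_3^n,Z^n|K)\le nI(X_1;Y_2,Y_3,Z|X_2,Q).$$
The left side is also at most $H(X_1^n)=nH(X_1|U)$. With (8) and (9), these bounds give $G\le nR_b$ and $G\le nR_c$.

For the cardinalities, apply Carathéodory's theorem twice. First, for each $q$, preserve $p(x_1,x_2|q)$, $H(X_1|U,Q=q)$ and $H(Z|X_1,U,Q=q)$. Then preserve the averages over $Q$ of $R_a$, $R_b$, $R_c$ and the difference of the two sides of (3). ∎

## VII. Codes That Meet the Outer Bound

**Case 1.** The converse follows from $R_c\le H(X_1|U)-I(X_1;Z|U)=H(X_1|Z,U)$.

For achievability, fix a sequence $u^n$ whose type tends to $p(u)$. Alice and the relay send independent letters with laws $p(x_1|u_i)$ and $p(x_2|u_i)$. The latter are approximated by dyadic laws. With $V=X_1^n$, we have $G/n\to H(X_1|Z,U)$, and (3) gives $D/n\le\rho+o(1)$. Apply Theorem 2. ∎

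In the remaining codes there are $B$ blocks, $N=nB$, and a fixed time-sharing sequence $q^N$. The relay's input is a function of $(X_1^N,K)$. We fix codebooks for which, with probability tending to one, all the listed decoders succeed and the inputs are jointly typical with $q^N$. The typicality tolerance tends to zero slowly.

The time-averaged law of $(q_i,X_{1i},X_{2i})$ then tends to $p(q,x_1,x_2)$. By concavity,
$$I(X_1^N,K;Z^N)\le\sum_iI(X_{1i},X_{2i};Z_i)\le N\,I(X_1,X_2;Z|Q)+o(N). \tag{10}$$
The decoding conditions below are instances of the packing lemma [14].

**Case 2.** Here $R_a=I(X_1,X_2;Y_3|Z,Q)$, so (4) gives the converse. For achievability we use a cribbing code [15]. Assume the target rate is positive. For small $\theta>0$ put
$$\tilde R=[I(X_2;Z|X_1,U)-\theta]^+,\qquad R'=\min\{H(X_1|U),\ I(X_1,X_2;Y_3|Q)-\tilde R\}-\theta.$$

*Codebook Generation:* For each block, draw $2^{nR'}$ words $\mathbf u(l')$ from $p(u|q)$. On each, superimpose $2^{nR'}$ words $\mathbf x_1(l',l)$ from $p(x_1|u)$ and $2^{\lfloor n\tilde R\rfloor}$ words $\mathbf x_2(l',\kappa)$ from $p(x_2|u)$.

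*Transmitter Encoding:* Let $V=(L_1,\dots,L_{B-1})$ be uniform, with $L_0=L_B=1$. Alice sends $\mathbf x_1(L_{b-1},L_b)$ in block $b$.

*Relay Encoding:* The relay recovers Alice's codeword exactly, and decodes $L_b$ from it because $R'<H(X_1|U)$. Using its estimate of $L_{b-1}$, it sends $\mathbf x_2(L_{b-1},\kappa_b)$. Its seed is $K=(\kappa_1,\dots,\kappa_B)$.

*Decoding:* Bob recovers $V$ by backward decoding, because $R'+\tilde R<I(X_1,X_2;Y_3|Q)$. An observer of $(V,Z^N)$ can recover $K$, because $\tilde R<I(X_2;Z|X_1,U)$ or $\tilde R=0$.

By Fano's inequality, $I(K;Z^N|V)=N\tilde R-o(N)$. With (10), this gives
$$G/N\ge(1-1/B)R'+\tilde R-I(X_1,X_2;Z|Q)-o(1).$$
Since $(V,K)$ determines both input sequences,
$$D/N\le\tilde R-H(Y_2|X_1,X_2,Z)+o(1)\le\rho+o(1).$$
Apply Theorem 2 and let $B\to\infty$ and $\theta\to0$. The claimed rate follows from degradedness and the identity
$$I(X_1,X_2;Z|Q)=I(U,X_1;Z|Q)+I(X_2;Z|X_1,U).\qquad∎$$

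**Case 3.** Constraint (3) forces $I(X_2;Z|X_1,U)=0$. Hence $\min\{R_a,R_b\}=\Phi-I(X_1,X_2;Z|Q)$, which is the converse.

For achievability, use the El Gamal-Aref code [16] for a receiver that observes $(Y_3,Z)$. Given $q^N$, it superimposes $\mathbf x_2(l')$, $\mathbf y_2(l',l)$ and $\mathbf x_1(l',l,j)$. The relay decodes $l$ and needs no randomness. Backward decoding succeeds if the rates $R'$ of $l$ and $R''$ of $j$ satisfy
$$R'<H(Y_2|X_2,Q),\quad R''<I(X_1;Y_3,Z|X_2,Y_2,Q),\quad R'+R''<I(X_1,X_2;Y_3,Z|Q).$$
A rate whose bound is zero is set to zero. The sum $R'+R''$ can approach $\Phi$. So, for any $\theta>0$ and large $B$ and $n$,
$$I(X_1^N;Y_3^N,Z^N)\ge N(\Phi-\theta). \tag{11}$$
By (10),
$$I(X_1^N;Y_3^N|Z^N)\ge N\big[\Phi-I(X_1,X_2;Z|Q)-2\theta\big].$$
Here $X_2^N$ is a function of $X_1^N$. In each subcase we obtain a gain of at least $I(X_1^N;Y_3^N|Z^N)$:

- In (a), take $V=X_1^N$.
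- In (b), take $V=Y_3^N$, which is a function of $X_1^N$.
- In (c), condition the law of $X_1^N$ on the best value of $Z^N$, and take $V=X_1^N$. Eve's output is then constant.

Lemma 1 completes the proof of Theorem 4. ∎

*Proof of Theorem 5.* Fano's inequality and secrecy give
$$nR_Y\le H(Y_3^n|Z^n)+o(n),\qquad nR_Z\le H(Z^n|Y_3^n)+o(n).$$
Let $Q=(i,Y_3^{i-1},Z^{i-1})$, with $i$ uniform. Then
$$nH(Y_3,Z|Q)=H(Y_3^n,Z^n)\le H(Y_2^n,Y_3^n,Z^n)\le nH(Y_2,Y_3,Z|X_2,Q).$$
Thus $H(Y_3^n,Z^n)\le n\Phi$. Also $H(Z^n)\ge nH(Z|Q)$ and $H(Y_3^n)\ge nH(Y_3|Q)$. This proves the converse.

The relay of Case 3 creates a deterministic broadcast channel $X_1^N\to(Y_3^N,Z^N)$. By [17], for any auxiliaries $V_1,V_2$, the rate
$$I(V_1;Y_3^N)-I(V_1;V_2)-I(V_1;Z^N|V_2)$$
and its symmetric counterpart are jointly achievable with mutual secrecy. The choice $V_1=Y_3^N$, $V_2=Z^N$ gives $H(Y_3^N|Z^N)$ and $H(Z^N|Y_3^N)$.

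As in (10), we have $H(Z^N)\le NH(Z|Q)+o(N)$ and $H(Y_3^N)\le NH(Y_3|Q)+o(N)$. Combining these with (11) proves achievability. ∎

## VIII. Conclusion and Future Work

A relay can dispense with NF on every channel built on its front end exactly when its hidden receiver noise covers its leakage. Otherwise the worst-case loss equals the shortfall.

The necessity statement concerns the whole family of channels. A particular channel with $\Delta(W)>0$ may still have $C(0)=C(\infty)$. For individual channels outside Theorem 4, we have only the multiletter characterization of Theorem 2.

Two problems seem natural next. One is to remove degradedness from Case 2. The other is to treat several relays with correlated noise, where the surplus of one might cover the deficit of another.
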